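# Short and long monotone paths to equilibrium in linear Fisher markets

Claude

*Autonomous unpublished manuscript*

**Adsul, Babu, Garg, Mehta and Sohoni showed that the equilibrium of a linear Fisher market is a vertex of a certain polytope, and that it can be reached from any 'special' (complementary) vertex by an improving path of special vertices. We ask how short such a path can be, in a market with positive utilities and $N$ buyers and goods in all. The answer turns on the edges that move money but leave prices and cost unchanged. If these are forbidden, there are markets and starting vertices from which every improving path has at least $2^{(N-5)/6}$ edges. If they are allowed, a deterministic rule reaches an equilibrium from every special vertex in $O(N^6)$ pivots and strongly polynomial time, without ever lowering a price. From the origin these edges are not needed: a strictly improving path of length $O(N^4)$ exists, although our construction of it uses the equilibrium.**

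**Keywords:** Fisher market model, monotone diameter, pivoting rule, strongly polynomial algorithm.

## Introduction

In a linear Fisher market, $m$ buyers with fixed budgets and linear utilities compete for $n$ divisible goods. An equilibrium consists of prices and an allocation at which everything is sold and each buyer spends her budget on the goods she finds most attractive per unit of money. Equilibrium prices exist and are unique [1]. Devanur *et al.* [2] computed them in polynomial time, and Orlin [3] and Végh [4] in strongly polynomial time. These algorithms are based on flows and do not follow the edges of a polytope.

Less is known about pivoting. Eaves [5] gave a finite complementary pivot algorithm for linear exchange markets. Its extension by Garg *et al.* [6] is strongly polynomial when the number of agents or of goods is fixed. Garg, Mehta, Sohoni and Vishnoi [7] pivot through a sequence of polyhedra. Their algorithm is an approximation scheme, and it is exact and polynomial if an algebraic problem of Cucker, Koiran and Smale has a positive solution.

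Our starting point is the work of Adsul *et al.* [8]. They attach to each market a single polytope $O$, a concave cost function and a class of *special* vertices, which includes an equilibrium. They show that the equilibrium can be reached from every special vertex by moving to adjacent special vertices of larger cost. Their pivoting rule has an exponential upper bound and is strongly polynomial in special cases. They leave open whether some simplex-like algorithm is strongly polynomial, or even polynomial, in general.

In this article, we ask a question that does not depend on a pivoting rule: *how long is the shortest monotone path of special vertices from a given special vertex to an equilibrium?* The answer depends on edges that the algorithm of ref. 8 never uses. Along these *level* edges one buyer takes over spending from another, while the prices and the cost stay constant. They join distinct vertices and should not be confused with degenerate pivots. Let $N=m+n$ and assume, as the algorithm of ref. 8 does, that all utilities are positive. We prove the following.

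(i) There are markets and special vertices from which every strictly improving path of special vertices to the equilibrium has at least $2^{(N-5)/6}$ edges (Theorem 4). Hence no strictly improving rule on special vertices, deterministic or randomized, is polynomial from an arbitrary start. The algorithm of ref. 8 passes through such a vertex for a suitable order of the buyers.

(ii) If level edges are allowed, a deterministic rule reaches an equilibrium from every special vertex in $O(N^6)$ pivots and strongly polynomial time (Theorem 16). It stays on special vertices of $O$, never lowers a price or the cost, and needs no non-degeneracy assumption.

(iii) From the origin there is always a strictly improving path of length $O(N^4)$ (Theorem 17). Unlike the rule in (ii), this path is constructed from a known equilibrium.

Thus (ii) solves the problem left open in ref. 8 if a pivot may keep the cost constant, and (i) shows that this allowance is necessary for an arbitrary start. We know of no earlier strongly polynomial bound for paths of special vertices in general markets. We do not improve the running time of the flow algorithms.

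Several ingredients come from network optimization. The lower bound embeds in a market a multiplicative version of the counting network of Disser and Skutella [9], which goes back to Zadeh [10]. The algorithm is guided by an auxiliary rounded flow, as in the dual network simplex method of Orlin, Plotkin and Tardos [11]. That flow is augmented as in Orlin's scaling algorithm [3], and entering edges are chosen by distance labels in the manner of Goldfarb and Hao [12]. Orlin needs a separate procedure to skip unproductive scales. Here the stopping rule for pivoting makes such a procedure unnecessary, which we prove with a variant of Goemans' lemma on subset sums (see ref. 13).

*Organization.* We first recall the polytope and describe the edges between its special vertices. We then prove the lower bound. The next two sections present the algorithm and analyse it. Paths from the origin are treated last.

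## Special vertices and their edges

### Problem formulation

Let $\mathcal B$ be the set of buyers, $\mathcal G$ the set of goods and $V=\mathcal B\cup\mathcal G$. There is one unit of each good. Buyer $i$ has budget $m_i>0$ and utility $u_{ij}>0$ for good $j$. For $X\subseteq V$, we write $m(X)$ for the total budget of the buyers in $X$ and $p(X)$ for the total price of the goods in $X$.

The polytope $O$ is given in Table 1, where we omit two redundant constraints of ref. 8. Here $p_j$ is a price and $z_{ij}$ is the money that $i$ spends on $j$. The cost, which is to be maximized, is $\sum_i m_i\log y_i$.

**Table 1.** The polytope $O$

| Range | Constraint | |
|---|---|---|
| $i\in\mathcal B,\ j\in\mathcal G$ | $u_{ij}y_i\le p_j$ | (1) |
| $i\in\mathcal B$ | $\sum_j z_{ij}\le m_i$ | (2) |
| $j\in\mathcal G$ | $\sum_i z_{ij}=p_j$ | (3) |
| $i\in\mathcal B,\ j\in\mathcal G$ | $y_i\ge0,\ z_{ij}\ge 0$ | (4) |

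A pair $(i,j)$ is *tight* if (1) holds with equality. A point $v=(y,p,Z)\in O$ is *special* if every pair with $z_{ij}>0$ is tight. It is *positive* if all $y_i>0$, in which case all $p_j>0$.

The *surplus* of buyer $i$ is $m_i-\sum_jz_{ij}$, and the total surplus is $s(v)=m(\mathcal B)-p(\mathcal G)$. A special point at which every buyer spends something is an equilibrium of the market whose budgets are the amounts spent. A special vertex with $s(v)=0$ is called an *equilibrium vertex*.

Besides the uniqueness of equilibrium prices, we use two facts from ref. 8 (Proposition 4, Theorem 8 and Lemma 10(i) there).

- **(F1)** An equilibrium vertex exists.
- **(F2)** At a positive special vertex the support of $Z$ is a forest on $V$, and each of its components has at most one buyer with positive surplus. Each component of the graph of tight pairs contains a component of this forest with no such buyer.

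To *send money* along a path of pairs is to increase $z$ on the pairs traversed from buyer to good and to decrease it, by the same amount, on those traversed from good to buyer.

### Rising and level edges

**Definition 1.** *Let $v,v'$ be adjacent special vertices of $O$. The edge from $v$ to $v'$ is **level** if $(y',p')=(y,p)$. It is **rising** if it is not level and $(y',p')\ge(y,p)$. A path of special vertices is **improving** if all its edges are rising, and **monotone** if each is rising or level.*

The next lemma shows that, between positive special vertices, the rising edges are exactly those along which the cost increases.

**Lemma 2.** *Let $v,v'$ be adjacent positive special vertices whose edge is not level. Then, after exchanging them if necessary, the edge from $v$ to $v'$ is rising. Moreover, no buyer spends less at $v'$ than at $v$, and every point of the edge is special.*

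*Proof.* Consider the ratios $y'_i/y_i$ and $p'_j/p_j$. We may assume that the largest of them, $\lambda$, exceeds 1. Let $H\subseteq V$ be the set where it is attained. We make two observations.

- If $i\in H$ and $z_{ij}>0$, then $p'_j\ge u_{ij}y'_i=\lambda p_j$, so $j\in H$.
- If $j\in H$ and $z'_{ij}>0$, then $u_{ij}y'_i=\lambda p_j\ge\lambda u_{ij}y_i$, so $i\in H$.

Let $Q$ be a component of the graph on $H$ formed by the pairs inside $H$ with $z_{ij}+z'_{ij}>0$. The second observation gives $\lambda p(Q)\le m(Q)$. If no buyer of $Q$ had positive surplus at $v$, the first would give $m(Q)\le p(Q)$. Then $m(Q)=p(Q)=0$, which is impossible. So we may choose in each $Q$ a buyer with positive surplus at $v$.

Define a direction $\Delta$ as follows. Its $(y,p)$-part equals $(y,p)$ on $H$ and is zero elsewhere. Its $Z$-part sends the amount $p_j$ to each good $j\in H$ from the chosen buyer of its component, along a path in that component. This direction preserves every constraint that is tight at both $v$ and $v'$. For (1), note that a pair tight at both points has both ends in $H$ or neither. These constraints define the line through the edge, so $v'-v=(\lambda-1)\Delta$. The first two assertions follow.

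A pair with both ends or no end in $H$ is tight on the whole edge or nowhere on it. For any other pair, $z_{ij}$ is constant along the edge. In either case, a pair that carries money somewhere on the edge is tight at both endpoints, hence throughout. □

In particular, a buyer who has exhausted her budget keeps it exhausted along an improving path. The lower bound exploits this.

## An exponential lower bound

### A counting network

Fix $d\ge1$. Put $\kappa=2^{-d-5}$, $\gamma_0=1$ and $\gamma_h=1+3^{h-d}\kappa$ for $1\le h\le d$. Then $\gamma_{h-1}^2<\gamma_h$.

We define networks whose arcs $e$ have a capacity $c_e$ and a *toll*. The network $\mathcal N_0$ is a single arc $(\alpha_0,\omega_0)$ of capacity 1 and toll 1. The network $\mathcal N_h$ adds to $\mathcal N_{h-1}$ two nodes $\alpha_h,\omega_h$ and four arcs of capacity $2^{h-1}$:

- the *straight* arcs $(\alpha_h,\alpha_{h-1})$ and $(\omega_{h-1},\omega_h)$, of toll 1;
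- the *cross* arcs $(\alpha_h,\omega_{h-1})$ and $(\alpha_{h-1},\omega_h)$, of toll $\gamma_h$.

Given positive numbers $q_x$ on the nodes, the *ratio* of an arc $(x,x')$ is $q_x/q_{x'}$.

**Lemma 3.** *There are numbers $1=\rho_0<\rho_1<\dots<\rho_{2^d-1}$ with the following property. For $0\le h\le d$ and $0\le k<2^h$, the network $\mathcal N_h$ has a flow $\varphi$ of value $k+\frac12$ from $\alpha_h$ to $\omega_h$, and numbers $q_x$, such that*

*(i) the arcs whose ratio equals their toll form a spanning tree, and on them $\frac12\le\varphi_e\le c_e-\frac12$;*

*(ii) $\varphi_e=0$ if the ratio of $e$ is below its toll, and $\varphi_e=c_e$ if it is above;*

*(iii) $1=q_{\omega_h}\le q_x\le q_{\alpha_h}=\rho_k\le\gamma_h^2$ for all nodes $x$.*

*Proof.* For $h=0$, take $\varphi=\frac12$ and $q=1$. Now let $h\ge1$ and $k<2^{h-1}$, and take the solution for $k$ in $\mathcal N_{h-1}$. Note that $\rho_k<\gamma_h$. We extend this solution in two ways.

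For index $k$, put flow $k+\frac12$ on the straight arcs and none on the cross arcs. Set $q_{\alpha_h}=\rho_k$ and $q_{\omega_h}=1$. The straight arcs have ratio 1 and join the tree. The cross arcs have ratio $\rho_k<\gamma_h$.

For index $k'=2^h-1-k$, fill the straight arcs and put flow $2^{h-1}-k-\frac12$ on each cross arc. This is a flow of value $k'+\frac12$. Multiply the old numbers $q_x$ by $\gamma_h/\rho_k$, and set $q_{\omega_h}=1$ and $q_{\alpha_h}=\rho_{k'}:=\gamma_h^2/\rho_k$. The cross arcs have ratio $\gamma_h$ and join the tree. The straight arcs have ratio $\gamma_h/\rho_k>1$. The rescaled numbers lie in $[\gamma_h/\rho_k,\gamma_h]$, which gives (iii). Finally, the new numbers $\rho_{k'}$ exceed $\gamma_h$ and increase with $k'$. □

### The market

The goods are the nodes of $\mathcal N_d$. For $x\ne\omega_d$, let $w_x>0$ be the total capacity of the arcs leaving $x$. Let $w_{\omega_d}=L=2^{2d+5}$. The buyers are the following.

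- Each arc $e=(x,x')$ is a buyer with budget $c_e$. Her utility is $\mathrm{toll}(e)\,w_x$ for $x$ and $w_{x'}$ for $x'$.
- Buyer $a$ has budget $2^d$ and utility $w_{\alpha_d}$ for $\alpha_d$.
- Buyer $b$ has budget $L$ and utility $L$ for $\omega_d$.

Every remaining utility for a good $x$ is $w_x/2$. There are $4d+3$ buyers and $2d+2$ goods, so $N=6d+5$. Each number is rational with $O(d)$ bits.

Call a positive special vertex *trapped* if $a$ spends nothing and every other buyer has zero surplus. To obtain one, apply (F1) to the market without $a$ and set $y_a=\min_jp_j/u_{aj}$.

**Theorem 4.** *In this market, every improving path from a trapped vertex to an equilibrium vertex has at least $2^d=2^{(N-5)/6}$ edges. The same holds for all sufficiently close utilities and budgets.*

*Proof.* We construct special points $v^0,\dots,v^{2^d-1}$ that lie on every such path, no two of them on the same edge.

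Fix $k$ and take $\varphi,q$ from Lemma 3 with $h=d$. Put
$$\theta=1+\frac{k+1/2}{L},\qquad p_x=\theta q_xw_x,\qquad \eta_x=p_x-w_x\quad(x\ne\omega_d).$$
We have $1\le\theta q_x\le(1+\kappa)^3\le1+4\kappa$ and $\sum_{x\ne\omega_d}w_x=2^{d+2}-3$. Hence the $\eta_x$ are non-negative and their sum is less than $\frac12$.

For each $x\neq\omega_d$, route an additional $\eta_x$ from $\alpha_d$ to $x$ along the spanning tree, and call the result $\varphi'$. By Lemma 3(i), $0<\varphi'_e<c_e$ on the tree. Let each buyer $e$ spend $\varphi'_e$ on the head of her arc and $c_e-\varphi'_e$ on its tail. Let $b$ spend $L$ on $\omega_d$, and let $a$ spend
$$\tau_k=k+\tfrac12+\sum_{x\ne\omega_d}\eta_x\in(0,2^d)$$
on $\alpha_d$. Every good $x$ then receives exactly $p_x$.

For buyer $e=(x,x')$, the utility per unit of money is $\mathrm{toll}(e)/(\theta q_x)$ at $x$ and $1/(\theta q_{x'})$ at $x'$. Both exceed $1/(2\theta)$, since $q<2$, whereas every other good gives at most $1/(2\theta)$. By Lemma 3(i) and (ii), her best goods are exactly those she pays for. The same is true of $a$ and $b$.

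With $y_i=\min_jp_j/u_{ij}$ we therefore get a special point $v^k$ whose support and whose set of tight pairs are the same spanning tree $T^k$ of $V$. A tight spanning tree determines all price ratios. Since the $\rho_k$ are distinct, so are the trees $T^k$.

Now take an improving path from a trapped vertex to an equilibrium vertex. By Lemma 2, all its points are special, and all buyers except $a$ have zero surplus throughout. The spending of $a$ goes continuously from 0 to her budget, so it equals $\tau_k$ at some point. This point and $v^k$ are equilibria of the same market. They thus have the same $p$, the same $y$ and the same tight tree. On a tree, the totals at the nodes determine $Z$. So the point is $v^k$.

Suppose that $v^k$ and $v^l$ lie on one edge of the path. Their midpoint is special, so every pair of $T^k\cup T^l$ is tight there, and hence at both points. Thus $T^k=T^l$ and $k=l$. This proves the bound.

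Finally, the point determined by $T^k$, by $\tau_k$ and by the other buyers' budgets depends continuously on the data. Its entries on $T^k$ remain positive, and the other pairs remain non-tight, under a small perturbation. The argument then applies unchanged. □

**Remark 5.** The data can therefore be taken algebraically independent, as is assumed in the description of the algorithm of ref. 8. That algorithm introduces the buyers one at a time. If $a$ comes last, it reaches a trapped vertex and continues along an improving path. Together with the upper bound in Lemma 13 of ref. 8, this shows that its worst-case number of pivots is $2^{\Theta(N)}$.

A few level edges do not remove the obstruction.

**Corollary 6.** *For all $d\ge1$ and $c\ge0$, there is a market with $N=(c+1)(6d+5)$ and a special vertex from which every monotone path to an equilibrium vertex has more than $c$ level edges or at least $2^d$ edges.*

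*Proof.* Take $c+1$ copies of the market, with utility $\varepsilon>0$ between different copies. Start from a trapped vertex in each copy. On a monotone path the prices never fall below their initial values, and $y_i\le m(\mathcal B)/\max_ju_{ij}$. So, for small $\varepsilon$, no pair between different copies is ever tight or carries money. The path is therefore an edge path in the product of the polytopes of the copies, and each edge moves one copy. If at most $c$ edges are level, some copy follows an improving path, and Theorem 4 applies. □

## A monotone pivoting algorithm

### Bases and moves

Let $F\subseteq T\subseteq\mathcal B\times\mathcal G$, where $(V,T)$ is a forest, and let $D\subseteq\mathcal B$. We call the components of $(V,T)$ *trees*, the components of $(V,F)$ *blocks*, and the buyers in $D$ *free*.

**Definition 7.** *The triple $(T,F,D)$ is a **basis** of a positive point of $O$ if*

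- *(B1) the pairs of $T$ are tight, $z_{ij}=0$ outside $F$, and the buyers outside $D$ have zero surplus;*
- *(B2) each block has at most one free buyer, and each tree contains exactly one block with no free buyer, called its **anchor**.*

A buyer who is not free spends $m_i>0$ within her block. So every anchor contains a good.

**Lemma 8.** *For a basis, the equations (B1) and (3) are $mn+N$ independent equations, and the point is a special vertex. Conversely, every positive special vertex has a basis.*

*Proof.* The number of blocks minus the number of trees equals both $|T|-|F|$ and $|D|$. Hence there are $|T|+(mn-|F|)+(m-|D|)+n=mn+N$ equations, as many as there are variables. They determine the point. Indeed, on each tree they fix $(y,p)$ up to a factor, and the equality of budgets and prices on the anchor fixes that factor. On each block, $Z$ is then found by removing, one at a time, leaves other than the free buyer.

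Conversely, let $F$ be the support of $Z$ and $D$ the set of buyers with positive surplus. Start with $T=F$. While some block is not connected in $T$ to a block without free buyers, attach such a block by one tight pair to a tree that contains one. By (F2) this is possible and ends in a basis. □

A pivot drops one equation of (B1) and makes one of two moves.

**Raise$(W)$** applies when every block of the tree $W$ has exactly one free buyer and the other trees satisfy (B2). It multiplies $y$ and $p$ on $W$ by a factor growing from 1. The increase of each price is sent to that good from the free buyer of its block, along $F$.

**Shift$(r,r')$** applies when (B2) holds except that one block has two free buyers $r$ and $r'$. It sends a growing amount of money from $r$ to $r'$ along $F$, so that $r$ spends more and $r'$ less.

The move stops when continuing would violate a constraint. One such constraint is chosen arbitrarily and imposed as in Table 2.

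**Table 2.** End of a move

| Blocking constraint | Update |
|---|---|
| $z_{ij}\ge0$, for a pair of $F$ on which $z$ is decreasing | delete $(i,j)$ from $F$ |
| the budget of a free buyer whose spending is increasing | delete her from $D$ |
| $u_{ij}y_i\le p_j$ with $i\in W$, $j\notin W$ (Raise only) | add $(i,j)$ to $T$ |

Each update restores (B2). After Raise, the first two updates create an anchor in $W$, and the third joins $W$ to a tree that has one. After Shift, either $r$ is separated from $r'$ or $r$ ceases to be free.

By Lemma 8, the equations retained during the move define a line, whose intersection with $O$ is a face. So a pivot either stays at the same vertex or follows an edge of $O$ to another positive special vertex. The edge is rising for Raise and level for Shift. Our bounds count the pivots of length zero as well.

### Pivot procedure

Fix a set $A\supseteq F$ of *admissible* pairs. Only Theorem 17 uses a choice other than $A=\mathcal B\times\mathcal G$.

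**Definition 9.** *A non-empty set $R\subseteq V$ is **closed** if it is connected in $T$ and contains all $T$-neighbours of its buyers. For $S\subseteq R\cap\mathcal G$, let $\Gamma(S)$ be the set of buyers of $R$ joined to $S$ by a pair of $T\cap A$. The set $R$ is **solvent** if $p(S)<m(\Gamma(S))$ for every non-empty $S\subseteq R\cap\mathcal G$.*

Form a digraph on $R$ with an arc $i\to j$ for each $(i,j)\in T\cap A$ inside $R$, and an arc $j\to i$ for each $(i,j)\in F$ inside $R$. The *label* $\ell(x)$ is the distance in this digraph from $D\cap R$ to $x$.

**Claim.** *If $R$ is closed and solvent, then all labels are finite.*

*Proof.* Suppose that the set $X$ of nodes of $R$ with infinite label is non-empty, and let $S=X\cap\mathcal G$. A buyer in $X$ is not free, so she spends her whole budget. The goods she pays for lie in $R$ and have arcs to her, so they lie in $S$. Thus $S\ne\emptyset$ and $m(X)\le p(S)$. Since $\Gamma(S)\subseteq X$, this contradicts solvency. □

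Let $Q$ be a set that meets $R$, has no free buyer, and is not left by any pair of $F$ inside $R$. Choose a node $j\in Q\cap R$ of least label, and let $i$ be its predecessor on a shortest path. Then $i\notin Q$, so the arc $i\to j$ does not come from $F$. Hence $i$ is a buyer, $j$ is a good, $(i,j)\in(T\cap A)\setminus F$ and $\ell(j)=\ell(i)+1$. We call $(i,j)$ the *entering pair* of $Q$. As $T$ is a forest, it joins two different blocks.

The procedure in Table 3 performs one pivot for a closed and solvent set $R$.

**Table 3.** Pivot procedure

```
Pivot(R)
  C ← the tree containing R;  C0 ← its anchor;
  if C0 meets R then
(a)   Q ← C0;  add the entering pair of Q to F;  Raise(C);
  else
      e = (k,g) ← first pair on the T-path from R to C0;
      if e ∉ F then
(b)       delete e from T;  Raise(the tree containing R);
      else
          Q ← the component of F − e containing g;
          if Q contains a free buyer r then
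(c)           add k to D;  Shift(r,k);
          else
(d)           (i,j) ← the entering pair of Q;
              r  ← the free buyer of the block of i;
              r' ← the free buyer of the block of e;
              add (i,j) to F;  Shift(r,r');
```

Since $R$ is closed, the end of $e$ in $R$ is the good $g$, and the buyer $k$ is outside $R$. In (a) and (b), every block of the raised tree has one free buyer. In (c), $k$ was not free, because she shares a block with $r$. In (d), both blocks meet $R$, so neither is the anchor, and $r,r'$ exist. The moves are therefore applicable.

In both (c) and (d), the money passes through $e$ from $g$ to $k$. These level pivots drain $e$, so that (b) can cut it.

### The algorithm

The sets $R$ are chosen with the help of an auxiliary matrix $f\ge0$ supported on $T$. It is not a coordinate of $O$. We write $f(x)$ for the sum of its entries at the node $x$, and $f(S)=\sum_{j\in S}f(j)$ for a set $S$ of goods.

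For a buyer $a$, let $R(a,f)$ be the set of nodes reachable from $a$ by using pairs of $T$ from buyer to good and pairs with $f_{ij}>0$ from good to buyer. This set is closed.

**Algorithm 1.** A monotone pivoting algorithm

```
Phase(a,f)
  while R(a,f) is solvent do Pivot(R(a,f));

Main   /* input: a basis of a positive special vertex v */
  while s(v) > 0 do                      /* one round */
      s ← s(v);  δ ← s/(2N);
      for all i,j:  f_ij ← z_ij if z_ij ≥ 2s, else δ⌊z_ij/δ⌋;
      while some buyer a has m_a − f(a) ≥ δ do
          Phase(a,f);
          S ← a non-empty set of goods of R(a,f)
              with p(S) ≥ m(Γ(S));
          j ← a good of S with f(j) ≤ p_j;
          in f, send δ along the T-path from a to j;
```

The last line is called an *augmentation*. The values $s$ and $\delta$ are fixed during a round, while $v=(y,p,Z)$ always denotes the current vertex.

## Running time analysis

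We bound in turn the pivots for a fixed $R$, the pivots in a phase, the phases in a round, and the rounds.

**Lemma 10.** *Suppose that Pivot$(R)$ is called repeatedly with the same set $R$, which is closed and solvent before each call. Then there are at most $4mn$ calls.*

*Proof.* The pairs of $T$ inside $R$ never change. Pairs are added to $F$ only inside $R$, and buyers are added to $D$ only outside $R$.

We first count steps (b) and (c). A pair added to $T$ has its good outside $R$. If its buyer is in $R$, then $R$ is no longer closed and the sequence ends. So no pair of $T$ leaving $R$ is created before the last call. Initially there are at most $m$ such pairs, because they have distinct buyers. Each step (b) deletes one.

Steps (c) and (d) change neither $T$ nor the anchor. Hence the same $e$ is selected until it has left $F$ and been deleted by (b). After step (c), buyer $k$ stays free while $e$ is being drained, since the buyer $r$ of each Shift lies on the other side of $e$. So (c) occurs at most once for each $e$. There are thus at most $2m$ steps (b) and (c).

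Each remaining step has an entering pair. Labels never decrease, since $D\cap R$ only shrinks and the only new arcs are arcs $j\to i$ with $\ell(j)=\ell(i)+1$.

**Claim.** *After a pair $(i,j)$ enters $F$, it cannot leave $F$ until $\ell(i)$ has increased.*

*Proof.* For step $t$, let $F_t^-$ be the set $F$ at the start of the step, with $e$ removed in cases (c) and (d). Let $F_t^+$ be $F_t^-$ together with the entering pair, if there is one. The set $Q$ of step $t$, when defined, is a component of $F_t^-$. Because $e$ remains selected until it leaves $F$, we have $F_{t+1}^-\subseteq F_t^+$.

Let $J_t$ be the component of $F_t^+-(i,j)$ containing $j$. During step $t$, money that passes through a pair inside $R$ has come to it from a free buyer along $F_t^+$. So $z_{ij}$ can be decreasing only if $J_t$ contains a free buyer.

Let $\ell_0$ be the label of $i$ when the pair enters. We prove the following by induction, for as long as $(i,j)\in F$ and $\ell(i)=\ell_0$:
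$$J_t\text{ has no free buyer, and all labels in }J_t\cap R\text{ exceed }\ell_0. \tag{5}$$
At the step where the pair enters, $J_t=Q$ and (5) holds.

For the next step, let $J$ be the component of $F_{t+1}^--(i,j)$ containing $j$. Then $J\subseteq J_t$. A buyer freed in case (c) is separated from $R$ by $e$ and is not in $J$. So $J$ has both properties in (5). Moreover, $J_{t+1}=J$ unless the entering pair $(i',j')$ of some set $Q'$ has an end in $J$.

If $j'\in J$, then $Q'$ contains $j$ and hence $i$. But $\ell(i)=\ell_0<\ell(j')$, contrary to the choice of $j'$. If $i'\in J$, then $J_{t+1}=J\cup Q'$. The set $Q'$ has no free buyer, and the labels in $Q'\cap R$ are at least $\ell(j')>\ell(i')>\ell_0$. This proves (5), and with it the claim. □

Successive entries of $(i,j)$ thus occur at different values of $\ell(i)$. If $\ell(i)=2h$ at an entry, then a shortest path to $j$ has $h+1$ buyers and $h+1$ goods. So each of the fewer than $N$ pairs of $T$ inside $R$ enters at most $\min(m,n)$ times. The number of calls is at most $N\min(m,n)+2m\le4mn$. □

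**Lemma 11.** *If $f$ is supported on $T$, then Phase$(a,f)$ preserves this property and ends after at most $4mn^2$ pivots.*

*Proof.* Write $R=R(a,f)$. The pair $e=(k,g)$ has $g\in R$ and $k\notin R$, so $f_{kg}=0$. Deleting it from $T$ does not affect the support condition or the set $R$. Hence $R$ changes only when a new pair of $T$ leads from one of its buyers to a new good, and then $R$ grows. It always contains a good, because the tree of $a$ does. So $R$ takes at most $n$ values, and Lemma 10 applies to each. □

**Lemma 12.** *Every round is well defined, has fewer than $3N$ phases and reduces the total surplus to less than $s/2$. Throughout the round,*
$$f(i)\le m_i,\qquad f(j)\le p_j+\delta,\qquad m(\mathcal B)-f(\mathcal G)<3N\delta \tag{6}$$
*for all buyers $i$ and goods $j$.*

*Proof.* Initially $f\le Z$, and $Z$ has fewer than $N$ non-zero entries. Hence $m(\mathcal B)-f(\mathcal G)<s+N\delta=3N\delta$, and (6) holds. A phase preserves (6), since prices do not fall.

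After a phase, $S$ exists because $R(a,f)$ is not solvent. Every buyer who pays for $S$ in $f$ belongs to $\Gamma(S)$. Therefore
$$f(S)\le m(\Gamma(S))\le p(S), \tag{7}$$
and $j$ exists. The augmentation adds $\delta$ to $f(a)$ and $f(j)$ and changes no other node total. So it preserves (6), and fewer than $3N$ augmentations can occur.

An entry that started at $2s=4N\delta$ or more stays above $\delta$. All other entries are multiples of $\delta$. The entries that an augmentation decreases are positive by the definition of $R(a,f)$, so they are at least $\delta$. Thus $f$ stays non-negative and supported on $T$.

At the end of the round, $m(\mathcal B)-f(\mathcal G)<m\delta$. By (6), the total surplus is then less than $m\delta+n\delta=s/2$. □

Halving alone gives only a weakly polynomial bound. However, a phase does not stop as soon as an augmentation is possible. It continues until $p(S)\ge m(\Gamma(S))$ for some $S$, an inequality in which $\delta$ does not appear. We use this to bound the number of rounds.

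Prices are non-decreasing and bounded. Let $\bar p$ be their final value, or their limit if the run is infinite. Then $\bar p(\mathcal G)\le m(\mathcal B)$. Call $\bar p_j-p_j\ge0$ the *gap* of good $j$, and put
$$\Lambda=\{\bar p(S)-m(I):S\subseteq\mathcal G,\ I\subseteq\mathcal B\}.$$
Let $s_t$ and $\delta_t$ be the parameters of round $t$.

**Lemma 13.** *For every round $t$ there are a good $j_t$ and a number $\beta_t\in\Lambda$ with $\beta_t\le2s_t$, such that the gap of $j_t$ is at least $\delta_t$ before the round and at most $\beta_t$ after it.*

*Proof.* We drop the index $t$. Let $p^0$ be the prices at the start of the round. Suppose that every augmentation ends at a good whose current price is less than $p_j^0+\delta$. Then $f(j)<p_j^0+2\delta$ for all $j$ at the end of the round. Hence
$$s=m(\mathcal B)-p^0(\mathcal G)<m\delta+2n\delta<s,$$
a contradiction.

So some augmentation ends at a good $j$ with $p_j\ge p^0_j+\delta$. The gap of $j$ before the round was at least $\delta$. Take $p$, $f$ and $S$ just before this augmentation, and let $\beta=\bar p(S)-m(\Gamma(S))$. By (7),
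$$\bar p_j-p_j\le\bar p(S)-p(S)\le\beta.$$
By (6), $\bar p_g-f(g)\ge-\delta$ for every good $g$. Using (7) and (6) again,
$$\beta\le\bar p(S)-f(S)\le\bar p(\mathcal G)-f(\mathcal G)+n\delta<4N\delta=2s.\qquad\square$$

The following is the variant of Goemans' lemma that we need.

**Lemma 14.** *Let $M=2N+1$. The positive elements of $\Lambda$ can be covered by fewer than $2N$ intervals of the form $[x/M,x]$.*

*Proof.* Choose positive elements greedily: $x_1$ is the largest, and $x_{h+1}$ is the largest one below $x_h/M$. The intervals $[x_h/M,x_h]$ cover all positive elements.

Suppose that $x_1,\dots,x_{2N}$ exist. Since $x_{h+1}<x_h/M$, the $M^{2N}$ sums $\sum_hc_hx_h$ with $c_h\in\{0,\dots,M-1\}$ are distinct. Each is a combination of the $N$ numbers $\bar p_j$ and $-m_i$ with integer coefficients between 0 and $4N^2$. There are at most $(4N^2+1)^N<M^{2N}$ such combinations, a contradiction. □

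**Lemma 15.** *Algorithm 1 has $O(N(n+\log N))$ rounds.*

*Proof.* Call $[\delta_t,2s_t]$ the *window* of round $t$. It meets an interval $[x/M,x]$ of Lemma 14 only if $x/(2M)\le s_t\le2Nx$. Since $s_{t+1}<s_t/2$, this holds for $O(\log N)$ rounds per interval.

Every other window lies in one of the at most $2N$ components of the complement of these intervals in $(0,\infty)$. Suppose that the windows of rounds $t<t'$ lie in the same component. Then $[\delta_{t'},2s_t]$ contains no element of $\Lambda$, so $\beta_t<\delta_{t'}$. By Lemma 13, the gap of $j_t$ before round $t'$ is less than $\delta_{t'}$, and hence $j_{t'}\ne j_t$. Each component therefore contains at most $n$ windows. □

**Theorem 16.** *In every linear Fisher market with positive utilities, every special vertex of $O$ is joined to an equilibrium vertex by a monotone path of length*
$$O\big(mn^2N^2(n+\log N)\big)=O(N^6).$$
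*For rational data, such a path is traced by a deterministic strongly polynomial algorithm.*

*Proof.* We first reach a positive vertex. From the origin, follow the edge on which $y_1=\lambda$, $p_j=z_{1j}=\lambda u_{1j}$ and all other coordinates vanish. At any special vertex other than the origin, some $z_{ij}$ is positive, so $y_i>0$ and all prices are positive. A buyer $k$ with $y_k=0$ then occurs in no tight pair, and raising $y_k$ to $\min_jp_j/u_{kj}$ follows a rising edge. So at most $m$ edges lead to a positive special vertex.

Take a basis by Lemma 8 and run Algorithm 1. Lemmas 11, 12 and 15 bound the number of pivots, and the algorithm stops only when $s(v)=0$.

A pivot needs a breadth-first search and a ratio test. Solvency is tested, and $S$ is found, by minimizing $m(\Gamma(S))-p(S)$ over the sets containing a given good. This is one minimum cut problem for each good. Rounding is applied only to quotients $z_{ij}/\delta<4N$, so it can be done by comparisons.

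The coordinates of a vertex of $O$ have polynomial size by Cramer's rule, and so does $\delta$. Every entry of $f$ has the form $c\delta$ or $z^0_{ij}+c\delta$, where $c$ is an integer with $|c|=O(N)$ and $Z^0$ belongs to the first vertex of the round. Thus all numbers have polynomial size. □

## Improving paths from the origin

The trapped vertices of Theorem 4 can be avoided by a path that starts at the origin.

**Theorem 17.** *In every linear Fisher market with positive utilities, there is an improving path from the origin to an equilibrium vertex with at most $1+4mn^2\min(m,n)$ edges.*

*Proof.* Let $(y^*,p^*,Z^*)$ be an equilibrium vertex. Let the admissible set $A$ be the support of $Z^*$. It is a forest, and each of its components $K$ contains a buyer and a good and satisfies $p^*(K)=m(K)$.

We first extend $A$ to a spanning tree. Start from $(y^*,p^*)$ and $T=A$. While $T$ is disconnected, scale up $y$ and $p$ on one tree until one of its buyers forms a tight pair with an outside good, and add that pair to $T$. This gives positive $(\hat y,\hat p)$ that satisfy (1), with equality on a spanning tree $T\supseteq A$.

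Let $F$ contain one pair of $A$ at each good, and let $D=\mathcal B$. The equations (B1) and (3) define a line through the origin, on which $(y,p)$ is a multiple of $(\hat y,\hat p)$. Follow it until some buyer has spent her budget, and delete her from $D$. This is a rising edge, and it ends at a basis with $F\subseteq A\subseteq T$.

Suppose that $F\subseteq A\subseteq T$. On each component $K$ of $A$ we have $(y,p)=\lambda_K(y^*,p^*)$ for some $\lambda_K>0$. The goods of $K$ are paid for only by buyers of $K$, so $\lambda_K\le1$. If $(i,j)\in T$ with $i\in K$ and $j\in K'$, then
$$\lambda_Ku_{ij}y_i^*=\lambda_{K'}p_j^*\ge\lambda_{K'}u_{ij}y_i^*,\qquad\text{so that}\qquad\lambda_K\ge\lambda_{K'}. \tag{8}$$

If all $\lambda_K=1$, we are at an equilibrium. Otherwise choose a buyer $a$ in a component $K$ with $\lambda_K<1$, and run Phase$(a,Z^*)$. Entering pairs are admissible, so $F\subseteq A$ is preserved. By Lemma 11, so is $A\subseteq T$. The pair $e$ of the pivot procedure has $z^*_e=0$ and is therefore not in $F$. Only cases (a) and (b) occur, and no level edge is used.

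The set $R(a,Z^*)$ is a union of components of $A$. As long as $\lambda_K<1$, all these components have factors below 1, by (8). Every non-empty set $S$ of their goods then satisfies $p(S)<p^*(S)\le m(\Gamma(S))$, so the phase continues. Hence it ends with $\lambda_K=1$, and this equality persists because prices do not fall.

There are at most $\min(m,n)$ components. Applying Lemma 11 and discarding the pivots of length zero completes the proof. □

## Conclusion

For markets with positive utilities, the worst-case distance from a special vertex to an equilibrium is exponential along improving paths and polynomial along monotone paths. The difference has a simple cause. A rising edge never returns money to a buyer, so once all buyers but one have spent their budgets, the path must follow the equilibria of a one-parameter family of markets. Level edges let it leave that family, and they suffice for a deterministic strongly polynomial pivoting algorithm on $O$.

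We have not tried to optimize the exponent in Theorem 16, and we have not tested the algorithm experimentally. It remains open whether a natural rule, one that does not compute the equilibrium beforehand, finds a polynomial improving path from the origin. It would also be interesting to know whether level edges play a similar role for linear exchange markets.

## References

1. Eisenberg, E. and Gale, D., Consensus of subjective probabilities: the pari-mutuel method. *Ann. Math. Stat.*, 1959, **30**, 165–168.
2. Devanur, N. R., Papadimitriou, C. H., Saberi, A. and Vazirani, V. V., Market equilibrium via a primal–dual algorithm for a convex program. *J. ACM*, 2008, **55**(5), article 22.
3. Orlin, J. B., Improved algorithms for computing Fisher's market clearing prices. In ACM Symposium on Theory of Computing, 2010.
4. Végh, L. A., A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.*, 2016, **45**; arXiv:1110.4882.
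5. Eaves, B. C., A finite algorithm for the linear exchange model. *J. Math. Econ.*, 1976, **3**, 197–203.
6. Garg, J., Mehta, R., Sohoni, M. and Vazirani, V. V., A complementary pivot algorithm for market equilibrium under separable, piecewise-linear concave utilities. *SIAM J. Comput.*, 2015, **44**, 1820–1847.
7. Garg, J., Mehta, R., Sohoni, M. and Vishnoi, N. K., Towards polynomial simplex-like algorithms for market equilibria. In ACM–SIAM Symposium on Discrete Algorithms, 2013.
8. Adsul, B., Sobhan Babu, Ch., Garg, J., Mehta, R. and Sohoni, M., A simplex-like algorithm for linear Fisher markets. *Curr. Sci.*, 2012, **103**, 1033–1042.
9. Disser, Y. and Skutella, M., The simplex algorithm is NP-mighty. *ACM Trans. Algorithms*, 2018, **15**(1), article 5.
10. Zadeh, N., A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Program.*, 1973, **5**, 255–266.
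11. Orlin, J. B., Plotkin, S. A. and Tardos, É., Polynomial dual network simplex algorithms. *Math. Program.*, 1993, **60**, 255–276.
12. Goldfarb, D. and Hao, J., A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time. *Math. Program.*, 1990, **47**, 353–365.
13. Radzik, T., Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization* (eds Du, D.-Z. and Pardalos, P. M.), Kluwer, 1998.
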